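\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ch}{\mathsf{S}}
\newcommand{\perr}{\mathsf{P}_{\mathsf{err}}}
\newcommand{\popt}{\mathsf{P}^*_{\mathsf{err}}}

\begin{document}
\title{\textbf{Asymptotically Optimal Decoding of a Fixed Number of Insertion-Deletion Channels in Linear Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the decoding of a uniformly random $q$-ary word of length $n$ that is sent over a fixed number of channels which delete, insert, and substitute symbols at random. The goal is to minimize the expected Levenshtein distance between the decoder's output and the word. The optimal decoder, known as the \emph{ML$^*$ decoder}, is defined by a minimization over exponentially many words. We show that its performance can be attained asymptotically in linear time, with no assumption that the noise is small. The channels need not be identical. Each has fixed parameters, has deletion probability in $(0,1)$, and inserts at most one symbol per position. First, the expected normalized distance of the ML$^*$ decoder converges to a constant $\Delta$ at rate $O(n^{-1/4})$. Second, for known rational parameters, $\Delta$ is computable, and a randomized decoder that runs in time $O(n)$ achieves $\Delta+O((\log n)^{-1/4})$. Third, every decoder comes within distance $(\Delta-\epsilon)n$ of the word only with exponentially small probability, so codes with redundancy $o(n)$ cannot improve on $\Delta$. Under two nondegeneracy conditions, the three results extend to correlated channels and to inner codes of fixed length. The main step shows that two independent posterior samples of the alignment between the channel outputs coincide again and again. The constants in our bounds are large, and we do not obtain a closed form for $\Delta$.
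\end{abstract}

\section{Introduction}\label{sec:intro}

In a DNA-based storage system, every strand is read several times, and the reads suffer from deletions, insertions, and substitutions~\cite{Organick,TrellisBMA}. Recovering a word from such copies is the \emph{trace reconstruction problem}~\cite{BKKM}. Most of its theory asks how many copies are needed for exact recovery; see e.g.~\cite{HPPZ,BVW}. When the number of copies and the noise level are fixed, exact recovery of a long uncoded word is impossible. The question is then how close a decoder can get, and at what computational cost.

Sabary, Bar-Lev, Gershon, Yucovich, and Yaakobi~\cite{SBGYY} studied this question through the \emph{ML$^*$ decoder}, which minimizes the expected Levenshtein distance to the transmitted word and may return a word of any length. They analyzed it for one channel that deletes one or two symbols. Already for two deletion channels they found its direct computation impractical, and they bounded the error of a degraded decoder instead. Their open problems concern non-identical channels, more than two channels, mixed error types, and efficient decoding in each of these cases.

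Several works on \emph{approximate trace reconstruction} bound the distance that can be achieved for a random word. For a small noise level $p$, Chakraborty, Das, and Krauthgamer~\cite{CDK} achieve distance $\widetilde O(p^2n)$ from three copies in near-linear time. For $t=O(1/p)$ deletion channels, Chen \textit{et al.}~\cite{CDLSS22} give an efficient decoder with distance $n(pt)^{\Omega(t)}$ and a lower bound of $n(pt)^{O(t)}$. They treat a single copy in~\cite{CDLSS23}. For every deletion probability, Chase and Peres~\cite{CP} show that a sufficiently large constant number of copies gives distance $\epsilon n$. For a given number of copies and a given noise level, these results do not provide a decoder that is within a factor $1+o(1)$ of the optimum.

Another line of work computes or approximates posterior probabilities on a trellis~\cite{SDDF,TrellisBMA,Nouri}. Symbolwise posteriors minimize the expected Hamming distance, but the Levenshtein distance is not a sum of symbolwise terms. The trellis also allows one to sample a word from the posterior, which by the triangle inequality is within a factor of $2$ of the ML$^*$ decoder. We are not aware of a better guarantee for an efficient decoder that holds for several channels at every noise level.

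This work closes that gap asymptotically. Fix the alphabet and any number $t$ of channels, each with deletion probability in $(0,1)$ and at most one insertion per position. Let $\popt(n)$ be the expected distance of the ML$^*$ decoder on a uniformly random word $X$ of length $n$, divided by $n$. We prove that there is a constant $\Delta>0$ such that
\[
\popt(n)=\Delta+O(n^{-1/4}).
\]
For known rational channel parameters, we construct a randomized decoder that runs in time $O(n)$ and is within a factor $1+o(1)$ of the ML$^*$ decoder. We also prove the strong converse
\[
\Pr\{d(\cD(Y_1,\ldots,Y_t),X)\le(\Delta-\epsilon)n\}\le 2e^{-c\epsilon^6n}
\]
for every decoder $\cD$, where $d$ is the Levenshtein distance and $Y_1,\ldots,Y_t$ are the channel outputs. These statements are counterparts, for the decoding error weight, of Dobrushin's coding theorem~\cite{Dobrushin} and of the efficient capacity-achieving codes of~\cite{PLW}.

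The natural approach is to cut the outputs into short pieces and to decode each piece optimally by table lookup. For $t\ge2$, however, the decoder can find matching cut points only approximately. The posterior could a priori split between several alignments that stay close to one another and describe very different words. In that case a few bits of information about the cut points would change the optimal distance by a linear amount. We rule this out by showing that two independent posterior samples of the alignment meet exactly in a short interval, with high probability. It follows that the posterior is close to a product distribution, for which a little side information is of little use.

Some of our tools are adapted from earlier work. Aligning noisy copies by comparing block statistics, on decreasing scales, comes from~\cite{HPPZ,CP}. The fact that a posterior sample can stand in for the truth is the Nishimori identity of statistical physics~\cite{ZK}; see~\cite{JP} for a study of the single deletion channel as a planted model. We also use the classical coupling bound for Markov chains~\cite{LP}, and a union bound over the ways to split an alignment into blocks, which is standard for longest common subsequences~\cite{Alexander}.

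The paper proceeds as follows. Section~\ref{sec:defs} defines a general model that contains the channels above. Section~\ref{sec:align} gives the alignment test. Section~\ref{sec:window} proves that posterior alignments meet and deduces the product approximation. Section~\ref{sec:lower} derives a lower bound for all decoders, and Section~\ref{sec:decoder} constructs the linear-time decoder. Section~\ref{sec:main} combines the two into our main result, Theorem~\ref{th:main}, and applies it to codes and to the $k$-deletion channel. Section~\ref{sec:conc} lists open problems.

\section{Definitions and Preliminaries}\label{sec:defs}

Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$, let $[t]=\{1,\ldots,t\}$, and let $\|\cdot\|$ be the maximum norm. The \emph{Levenshtein distance} $d(x,y)$ is the least number of insertions and deletions that turn $x$ into $y$. It is a metric with $\bigl||x|-|y|\bigr|\le d(x,y)\le|x|+|y|$, and it satisfies $d(xx',yy')\le d(x,y)+d(x',y')$. Conversely, cutting an optimal alignment shows that for any words $x_1,\ldots,x_N$ and $z$ there is a factorization $z=z_1\cdots z_N$ with
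\begin{equation}\label{eq:split}
d(z,x_1\cdots x_N)=\sum_{k=1}^N d(z_k,x_k).
\end{equation}

\begin{definition}\textbf{Transmission system.}
A \emph{transmission system} $\ch$ is a distribution on tuples $(w_0,w_1,\ldots,w_t)$ of words over $\Sigma_q$, each of length at most $B$. A sample from $\ch$ is called a \emph{step}. Given $n$ independent steps, the \emph{transmitted word} $X$ is the concatenation of their components $w_0$, and the \emph{$i$-th output} $Y_i$ is the concatenation of their components $w_i$.
\end{definition}

\begin{definition}\textbf{The ML$^*$ decoder.}
A decoder $\cD$, possibly randomized, knows $\ch$ and $n$ and maps $(Y_1,\ldots,Y_t)$ to a word. Its \emph{expected normalized distance} is
\[
\perr(n,\cD)\triangleq\tfrac1n\,\E\, d(\cD(Y_1,\ldots,Y_t),X).
\]
Following~\cite{SBGYY}, a decoder that minimizes this quantity is an \emph{ML$^*$ decoder}. The minimum is denoted by $\popt(n)$.
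\end{definition}

A word longer than $2Bn$ is farther from $X$ than the empty word is. Hence it suffices to consider decoders that return at most $2Bn$ symbols.

\begin{definition}\textbf{Regular system.}\label{def:reg}
A transmission system is \emph{regular}, with constants $\kappa,\gamma>0$, if the following hold.
\begin{itemize}
\item[(R1)] For every $i\in[t]$ and $a\in\Sigma_q$, with probability at least $\kappa$ the word $w_i$ is the single symbol $a$ and all other words among $w_1,\ldots,w_t$ are empty.
\item[(R2)] There are functions $f_1,\ldots,f_t:\Sigma_q\to[-1,1]$ with the following property. If $F_i$ is the sum of $f_i$ over the symbols of $w_i$, then $\E F_i=0$ for all $i\in[t]$, and $\E[F_1F_i]\ge\gamma$ for $2\le i\le t$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:ids}
Let $p\in(0,1)$ and $\alpha,\beta\in[0,1)$. The channel $\mathsf{IDS}(p,\alpha,\beta)$ acts independently on each input symbol. It first emits a uniform symbol with probability $\alpha$. It then deletes the input symbol with probability $p$. A symbol that is not deleted is replaced by a uniform symbol with probability $\beta$, and is otherwise emitted unchanged. The deletion channel $\mathsf{Del}(p)$ is the case $\alpha=\beta=0$.

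Sending a uniform word of $\Sigma_q^n$ over independent channels $\mathsf{IDS}(p_i,\alpha_i,\beta_i)$, $i\in[t]$, is a transmission system with $B=2$, and (R1) clearly holds. For (R2), let every $f_i$ be the function $f$ with $f(0)=1$, $f(1)=-1$, and $f(a)=0$ otherwise. With $\theta_i=(1-p_i)(1-\beta_i)$ we have $\E[F_i\mid w_0]=\theta_if(w_0)$, so $\E[F_1F_i]=2\theta_1\theta_i/q>0$ for $i\ge2$.
\end{example}

\begin{example}\label{ex:synth}
To model synthesis errors that are shared by all reads, pass the word through one IDS channel before it enters the channels of Example~\ref{ex:ids}. This system is regular with $B=4$ and the same $f$. Indeed, $\E[F_1F_i]=\theta_1\theta_i\E[F^2]>0$, where $F$ is the sum of $f$ over the intermediate word of one step.
\end{example}

\begin{example}\label{ex:inner}
Let $w_0$ be a uniform codeword of an inner code of fixed length, sent over $t$ independent and identical IDS channels. Suppose that every symbol occurs in some codeword, which gives (R1), and that the codewords do not all have the same composition. Let $\nu(w_0)$ be the vector of expected symbol counts of $w_1$ given $w_0$. These vectors are not all equal, but they have the same coordinate sum. Hence some $f$ is orthogonal to $\E\,\nu(w_0)$ and not to every $\nu(w_0)$. Then $\E[F_1F_i]=\E\langle f,\nu(w_0)\rangle^2>0$, and the system is regular.
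\end{example}

For the rest of the paper $\ch$ is regular. The positive constants $c,C$ may change from line to line. They, the constants in $O(\cdot)$, and the meaning of ``large'' depend only on $q,t,B,\kappa,\gamma$. Running times refer to the word RAM model and to a fixed system with rational probabilities, for which the $f_i$ can be chosen rational. Constants in running times may depend on the system.

For the analysis we extend the steps, and hence the outputs, to infinite sequences. Let $X(j,j']$ be the part of the transmitted word that comes from steps $j+1,\ldots,j'$. Let $\pi(j)\in\mathbb{Z}^t$ be the vector of output lengths after $j$ steps, and let $\mu=\E\,\pi(1)$, so that $\kappa\le\mu_i\le B$. We use the first output as a clock. For an integer \emph{level} $u$, define
\[
\tau_u\triangleq\min\{j\ge0:\pi_1(j)\ge u\},\qquad V_u\triangleq\pi(\tau_u).
\]
Thus $V_{u,i}$ is the position in $Y_i$ that corresponds to position $u$ in $Y_1$, and $u\le V_{u,1}<u+B$ for $u\ge0$. The next claim is proved in Appendix~\ref{app:A}.

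\begin{claim}\label{cl:drift}
Let $\tau$ be a finite stopping time, $j\ge1$, and $\lambda>0$. Given the first $\tau$ steps, with probability at least $1-Ce^{-c\lambda^2/j}$,
\begin{equation}\label{eq:drift1}
\|\pi(\tau+k)-\pi(\tau)-k\mu\|\le\lambda\quad\text{for all }0\le k\le j.
\end{equation}
Let $u\ge0$ and $s\ge1$ be integers and $0<\lambda\le s$. Given the first $\tau_u$ steps, with probability at least $1-Ce^{-c\lambda^2/s}$,
\begin{equation}\label{eq:drift2}
|\tau_{u+s}-\tau_u-s/\mu_1|\le\lambda,\qquad \|V_{u+s}-V_u-(s/\mu_1)\mu\|\le\lambda.
\end{equation}
Moreover, $\E|\tau_{u+s}-\tau_u-s/\mu_1|=O(\sqrt s)$.
\end{claim}

Besides the inequalities of Hoeffding and Azuma, we use two concentration bounds. By McDiarmid's inequality~\cite{McDiarmid}, a function of $m$ independent variables that changes by at most $b$ when one variable changes falls $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/(mb^2))$. By Bernstein's inequality~\cite[Ch.~2]{Vershynin}, a sum of $m$ independent variables of subexponential norm at most $b$ deviates from its mean by $\lambda$ with probability at most $2\exp(-c\min\{\lambda^2/(mb^2),\lambda/b\})$.

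\section{Aligning the Channel Outputs}\label{sec:align}

In this section we show how to estimate $V_{u,i}$ from the outputs. The test compares $m$ consecutive blocks of two outputs, each corresponding to about $m^2$ steps. The drift over all these blocks is of order $m^{3/2}$, which is much less than the length of one block.

\begin{definition}\textbf{The alignment score.}
For integers $m\ge1$, $v\ge0$, and $r\in[m]$, let $A_{i,r}(v)$ be the sum of $f_i(Y_i[a])$ over the integers $a$ with $v+(r-1)\mu_im^2<a\le v+r\mu_im^2$. For $i\ge2$, the \emph{score} of position $v$ in $Y_i$ against level $u$ is
\[
\Lambda_i^m(u,v)\triangleq\sum_{r=1}^m A_{1,r}(u)A_{i,r}(v).
\]
\end{definition}

The score depends only on the $Bm^3$ symbols that follow $u$ in $Y_1$ and $v$ in $Y_i$. Set $c_0=\kappa/(4B)$. For integers $u\ge0$, $m\ge1$, and $h$ with $2Bm^3\le c_0h$, let $\cE(u,h,m)$ be the event that $V_{u+h,i}\ge V_{u,i}+2c_0h$ for all $i$, and that for all $i\ge2$,
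\[
\Lambda_i^m(u,V_{u,i})>\Lambda_i^m(u,v)\quad\text{for all $v\ge0$ with }2Bm^3<|v-V_{u,i}|\le c_0h.
\]
On this event, if a set of candidates contains $V_{u,i}$ and lies within $c_0h$ of it, then every candidate of maximal score is within $2Bm^3$ of $V_{u,i}$.

\begin{lemma}\label{lem:align}
The event $\cE(u,h,m)$ is determined by the first $\tau_{u+h}$ steps. Given the first $\tau_{u-h}$ steps, its probability is at least $1-Ch^2\exp(-cm^{1/10})$.
\end{lemma}

\begin{IEEEproof}
When the first condition in the event holds, the scores read no position of $Y_i$ beyond $V_{u,i}+c_0h+Bm^3\le V_{u+h,i}$. This proves the first statement. For the second we may assume that $m$ is large. Put $j_0=\tau_{u-h}$, which is $0$ if $u<h$, and condition on the first $j_0$ steps. By~\eqref{eq:drift2} with $\lambda=2c_0h$, except with probability $Ce^{-ch}$, for all $i$,
\begin{equation}\label{eq:range}
\tau_{u+h}\le j_0+4h/\mu_1,\qquad V_{u+h,i}-V_{u,i}\ge2c_0h,\qquad V_{u,i}-V_{u-h,i}\ge2c_0h\ \text{ if }u\ge h.
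\end{equation}

We compare the score with a version whose blocks consist of whole steps. Let $\widetilde A_{i,r}(j)$ be the sum of $F_i$ over steps $j+(r-1)m^2+1,\ldots,j+rm^2$, and let $\widetilde\Lambda_i(j,j')=\sum_r\widetilde A_{1,r}(j)\widetilde A_{i,r}(j')$. Consider the following properties, for all $i$ and all $j,j'$ between $j_0$ and $j_0+4h/\mu_1+2m^3$.
\begin{itemize}
\item[(a)] $\|\pi(j+k)-\pi(j)-k\mu\|\le m^{1.6}$ for all $k\le2m^3$.
\item[(b)] The sum of $F_i$ over the $k$ steps after step $j$ has absolute value at most $m^{0.9}$ if $k\le m^{1.7}$, and at most $m^{1.05}$ if $k=m^2$.
\item[(c)] For $i\ge2$, we have $\widetilde\Lambda_i(j,j)\ge\frac34\gamma m^3$, and $\widetilde\Lambda_i(j,j')\le\frac14\gamma m^3$ if $|j-j'|\ge m^3$.
\end{itemize}
For fixed $j$, (a) and (b) fail with probability at most $C\exp(-cm^{1/10})$, by~\eqref{eq:drift1} and Hoeffding's inequality. In both cases of (c), the $m$ summands are independent. Each is a product of two variables of subgaussian norm $O(m)$, so it has subexponential norm $O(m^2)$. By (R2), its mean is at least $\gamma m^2$ in the first case and is $0$ in the second. By Bernstein's inequality, (c) fails for fixed $j,j'$ with probability at most $Ce^{-cm}$. There are $O(h^2)$ pairs $j,j'$, so it remains to show that~\eqref{eq:range} and (a)--(c) imply $\cE(u,h,m)$.

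Suppose that $j_0\le j\le\tau_{u+h}$ and $|\pi_i(j)-v|\le B$. Let $\Phi(a)$ be the sum of $f_i$ over the first $a$ symbols of $Y_i$, and let $a_r=\lfloor v+r\mu_im^2\rfloor$. We claim that
\[
|\Phi(a_r)-\Phi(\pi_i(j+rm^2))|\le m^{0.9}+B,\qquad 0\le r\le m.
\]
This is clear for $r=0$. For $r\ge1$, property (a) shows that $\pi_i$ passes $a_r$ within $m^{1.7}$ steps of step $j+rm^2$, and the claim follows from (b). Hence $|A_{i,r}(v)-\widetilde A_{i,r}(j)|\le3m^{0.9}$ for every $r$. Using (b) again, for every $j$ as above and $i\ge2$,
\[
|\Lambda_i^m(u,v)-\widetilde\Lambda_i(\tau_u,j)|=O(m\cdot m^{0.9}\cdot m^{1.05})<\tfrac14\gamma m^3 .
\]
For $v=V_{u,i}$ we take $j=\tau_u$, and (c) shows that the score exceeds $\gamma m^3/2$. Now let $v\ge0$ satisfy $2Bm^3<|v-V_{u,i}|\le c_0h$. By~\eqref{eq:range}, $\pi_i(j_0)\le v\le\pi_i(\tau_{u+h})$, so a suitable $j$ exists. It satisfies $|\pi_i(j)-V_{u,i}|\ge Bm^3$, and therefore $|j-\tau_u|\ge m^3$. By (c), the score of $v$ is less than $\gamma m^3/2$.
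\end{IEEEproof}

\section{The Posterior Distribution in a Window}\label{sec:window}

Both our lower bound and our decoder reduce to the following finite problem, in which the outputs are cut at places that are only approximately aligned. Throughout, $L$ is a large integer, and
\[
K=\lceil L^{1/10}\rceil,\qquad M=\lceil L^{2/5}\rceil,\qquad W=\lceil L^{2/3}\rceil,\qquad D=\lceil L^{7/10}\rceil .
\]

\begin{definition}\textbf{The window problem.}
Let $\xi$ be uniform on $\{0,\ldots,W-1\}^t$ and independent of the steps, and let $\ell_i=\lfloor\mu_iL\rfloor-2W$. The observation $Z=(Z_1,\ldots,Z_t)$ consists of the \emph{windows}
\[
Z_i=Y_i[\xi_i+1]\cdots Y_i[\xi_i+\ell_i].
\]
The offset $\xi$ is not observed. The target is $T=X(0,L]$, and $\rho_L\triangleq\frac1L\min_\varphi\E\,d(\varphi(Z),T)$.
\end{definition}

In the main result of this section, Lemma~\ref{lem:product}, we show that given $Z$ the target is close to a concatenation of short independent pieces.

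\subsection{Two Posterior Samples Meet}

A \emph{trajectory} consists of $\xi$ and the steps. Its \emph{position} after $j$ steps is $\pi(j)-\xi$, so in these coordinates the $i$-th window occupies positions $1,\ldots,\ell_i$. For $a\ge0$ let
\[
\sigma_a\triangleq\tau_{a+\xi_1},\qquad U_a\triangleq\pi(\sigma_a)-\xi .
\]
A step \emph{agrees with $z$} if all the symbols that it writes inside the windows are those prescribed by $z$. This depends only on the step and on the position from which it is taken. The event $Z=z$ says exactly that all steps agree with $z$. Therefore:
\begin{itemize}
\item[(M)] Given $Z$ and $U_a$, the steps after step $\sigma_a$ are independent of $\xi$ and of the first $\sigma_a$ steps. In particular, $(U_a)_{a\ge0}$ is a Markov chain given $Z$.
\end{itemize}
Let a second trajectory be drawn from the posterior given $Z$, conditionally independently of the first. Its variables are marked with a prime. Each of the two trajectories has the same joint distribution with $Z$.

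\begin{lemma}\label{lem:meet}
For every integer $a$ with $D\le a\le\mu_1L-D-K$,
\[
\Pr\{U_b\ne U'_b\text{ for all }a\le b\le a+K\}\le L^{-2}.
\]
\end{lemma}

\begin{IEEEproof}
We first show that the trajectories are very close at many levels, and then that each such level gives them a chance to meet. Set
\begin{align*}
m_1&=\lceil(\ln L)^{11}\rceil,& h_1&=\lceil BL/c_0\rceil,& \eta&=2Bm_2^3,\\
m_2&=\lceil(\ln L)^{1/6}\rceil,& h_2&=\lceil4Bm_1^3/c_0\rceil,& g&=\lceil3B\eta/\kappa\rceil .
\end{align*}
Let $G=\lfloor\sqrt K\rfloor$, $J=G-1$, and $b_k=a+kG$ for $k\in[J]$. Note that $g=O(\sqrt{\ln L})$ and $b_J+G\le a+K$, and that $2g\le h_2\le G/2$ for large $L$.

\textbf{Step 1: An estimate of $U_{b_k}$ from $Z$.}
Define $\widehat U_k$ as follows. Its first coordinate is $b_k$. For $i\ge2$, consider the positions $0\le v\le\ell_i-Bm_1^3$ of $Z_i$, and choose one that maximizes the score with parameter $m_1$ against position $b_k$ of $Z_1$. Among the positions in this range that are within $2Bm_1^3$ of the chosen one, let $\widehat U_{k,i}$ maximize the score with parameter $m_2$. Ties are broken by a fixed rule. All these scores are functions of $Z$.

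Let $\mathcal A$ be the event that, for all $k$, the event $\cE(b_k+\xi_1,h_1,m_1)$ holds and $0\le U_{b_k,i}\le\ell_i-Bm_1^3$ for all $i$. By~\eqref{eq:drift2} with $u=0$ and $\lambda=L^{0.6}$, we have $U_{b_k,i}=b_k\mu_i/\mu_1+O(W)$ except with probability $C\exp(-cL^{0.2})$. This value is in the required range, since $W=o(D)$. Together with Lemma~\ref{lem:align}, this gives $\Pr\{\mathcal A\}\ge1-L^{-3}$.

\textbf{Step 2: Most levels are good.}
Let $Q_k$ be the position just before step $\sigma_{b_k+2g}$. Call $k$ \emph{good} for a trajectory if $\|U_{b_k}-\widehat U_k\|\le\eta$ and
\begin{equation}\label{eq:disp}
2\eta\le Q_{k,i}-U_{b_k,i}\le3Bg/\kappa\quad\text{for all }i\in[t].
\end{equation}
Let $\mathcal B_k$ be the event that both $\cE(b_k+\xi_1,h_2,m_2)$ and~\eqref{eq:disp} hold. On $\mathcal A$, the first choice in Step~1 is within $2Bm_1^3$ of $U_{b_k,i}$. The second set of candidates then contains $U_{b_k,i}$ and lies within $c_0h_2$ of it. Hence $k$ is good on $\mathcal A\cap\mathcal B_k$.

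Since $\|Q_k-U_{b_k+2g}\|\le B$, condition~\eqref{eq:disp} follows from~\eqref{eq:drift2} with $s=2g$ and $\lambda=\kappa g/B$. Thus, given $\xi$ and the first $\sigma_{b_k-h_2}$ steps, $\mathcal B_k$ fails with probability at most
\[
Ch_2^2\exp(-cm_2^{1/10})+Ce^{-cg}\le\tfrac16 .
\]
The last inequality holds for large $L$, because $h_2$ is polylogarithmic in $L$ and $m_2^{1/10}\ge(\ln L)^{1/60}$. The event $\mathcal B_k$ is determined by $\xi$ and the first $\sigma_{b_k+h_2}$ steps, and $b_k+h_2\le b_{k+1}-h_2$. By Azuma's inequality, at least $2J/3$ of these events occur, except with probability $e^{-cJ}$.

The same argument applies to the second trajectory, with the same estimates $\widehat U_k$. So, except with probability $2L^{-3}+2e^{-cJ}$, at least $J/3$ indices are good for both trajectories.

\textbf{Step 3: Meeting near a good level.}
The \emph{$k$-th bridge} of a trajectory is the list of its steps after step $\sigma_{b_k}$, up to its first visit to $Q_k$. Condition on $Z$. In both trajectories, condition also on the offset, on the endpoints of all bridges, and on the lists of steps before, between, and after the bridges. This information determines which indices are good.

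The information does not change if the $k$-th bridge is replaced by any list of steps that starts at $U_{b_k}$, first reaches $Q_k$ at its end, and agrees with $Z$. Since the prior is a product over steps, the $2J$ bridges are conditionally independent, and each has probability proportional to its prior probability. No admissible list is a prefix of another, so their prior probabilities sum to at most $1$. Hence the conditional probability of any set of admissible lists is at least its prior probability.

Let $k$ be good for both trajectories, so that $\|U_{b_k}-U'_{b_k}\|\le2\eta$. Define a position $P$ by
\[
P_1=b_k+g,\qquad P_i=\max\{U_{b_k,i},U'_{b_k,i}\}\quad(i\ge2).
\]
For $i\ge2$, condition~\eqref{eq:disp} gives $U_{b_k,i}\le P_i\le Q_{k,i}$. Since $g>B$, we also have $U_{b_k,1}<P_1<Q_{k,1}$. Consider the bridges that use only the single-symbol steps of (R1), write the symbols prescribed by $Z$, and follow this route: they raise coordinates $2,\ldots,t$ to those of $P$, then raise the first coordinate to $P_1$, and then continue to $Q_k$. By (R1) and~\eqref{eq:disp}, their total prior probability is at least $\kappa^{3tBg/\kappa}$. Each of them gives $U_{b_k+g}=P$.

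The same holds for the second trajectory, with the same $P$. So $U_{b_k+g}=U'_{b_k+g}$ with conditional probability at least $e^{-C\sqrt{\ln L}}$, independently for the different such $k$. The probability in the lemma is therefore at most
\[
2L^{-3}+2e^{-cJ}+\bigl(1-e^{-C\sqrt{\ln L}}\bigr)^{J/3}.
\]
Since $J\ge cL^{1/20}$, this is at most $L^{-2}$ for large $L$.
\end{IEEEproof}

\subsection{Approximation by a Product Distribution}

\begin{lemma}\label{lem:product}
There is a random word $T^*$, jointly distributed with the trajectory, such that $\E\,d(T,T^*)=O(L^{7/10})$. It is a concatenation of a fixed number $H=O(L^{3/5})$ of pieces, each of length $O(L^{2/5})$, and these pieces are independent given $Z$.
\end{lemma}

\begin{IEEEproof}
Let $a_k=D+kM$, and let $H$ be the largest integer with $a_H\le\mu_1L-D$. For $0\le k<H$, let $T_k$ be the word $X(\sigma_{a_k+K},\sigma_{a_{k+1}}]$, truncated to at most $B\lceil2M/\mu_1\rceil$ symbols. By~\eqref{eq:drift2}, with probability $1-O(L^{-2})$, for all these $k$,
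\[
\sigma_{a_0}\le CD,\quad \sigma_{a_k+K}-\sigma_{a_k}\le CK,\quad \sigma_{a_{k+1}}-\sigma_{a_k}\le2M/\mu_1,\quad L-CD\le\sigma_{a_H}\le L.
\]
In that case nothing is truncated, and $T_0\cdots T_{H-1}$ is obtained from $T$ by deleting $O(D+HK)=O(L^{7/10})$ symbols. Both words always have length $O(L)$, so $\E\,d(T,T_0\cdots T_{H-1})=O(L^{7/10})$.

We now show that the $T_k$ are nearly independent given $Z$. Write $\mathrm{TV}$ for total variation distance and $\mathcal L(\cdot\mid\cdot)$ for a conditional distribution. Then
\begin{align*}
\E\,\mathrm{TV}\bigl(\mathcal L(T_k\mid Z,T_0,\ldots,T_{k-1}),\mathcal L(T_k\mid Z)\bigr)
&\overset{\mathrm{(a)}}{\le}\E\,\mathrm{TV}\bigl(\mathcal L(U_{a_k+K}\mid Z,U_{a_k}),\mathcal L(U_{a_k+K}\mid Z)\bigr)\\
&\overset{\mathrm{(b)}}{\le}\Pr\{U_b\ne U_b'\text{ for all }a_k\le b\le a_k+K\}\overset{\mathrm{(c)}}{\le}L^{-2}.
\end{align*}
For (a), by convexity we may replace $T_0,\ldots,T_{k-1}$ by the whole trajectory up to step $\sigma_{a_k}$. By (M), given $Z$ this past affects $U_{a_k+K}$ only through $U_{a_k}$, and it affects $T_k$ only through $U_{a_k+K}$. Inequality (b) is the coupling bound, obtained by letting the two chains move together once they meet. Inequality (c) is Lemma~\ref{lem:meet}.

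Summing over $k$, the joint distribution of the $T_k$ given $Z$ is, on average over $Z$, within total variation $HL^{-2}$ of the product of its marginals. Given $Z$, couple $(T_k)_k$ optimally with a sample from this product, and let $T^*$ be the concatenation of that sample. This adds only $O(L\cdot HL^{-2})$ to the expected distance.
\end{IEEEproof}

\section{A Lower Bound for All Decoders}\label{sec:lower}

In this section we show that no decoder of a long word does noticeably better than $\rho_L$. We embed each block of the long transmission in its own window problem. Beyond the windows, a decoder of the long word has only $O(\log L)$ bits per block at its disposal, and by Lemma~\ref{lem:product} these bits are of little use.

\begin{lemma}\label{lem:lower}
Let $L$ be large, $n\ge L$, and $N=\lfloor n/(L-2D)\rfloor$. For a suitable constant $C$, the word $\widehat X$ returned by any decoder satisfies
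\begin{align*}
\E\,d(\widehat X,X)&\ge NL(\rho_L-CL^{-1/4}),\\
\Pr\{d(\widehat X,X)\le NL(\rho_L-CL^{-1/4})\}&\le2\exp(-cN/\sqrt L).
\end{align*}
\end{lemma}

\begin{IEEEproof}
We may assume that the decoder is deterministic and that $|\widehat X|\le2Bn$. Take $N$ independent copies of the window problem, each with its word from Lemma~\ref{lem:product}. Denote the observation and this word in copy $k$ by $Z^{(k)}$ and $T^{*(k)}$. The \emph{$k$-th block} consists of steps $D+1,\ldots,L-D$ of copy $k$, and $X^{(k)}$ denotes its transmitted word. We form the $n$ steps of the transmission by concatenating the blocks and appending $n-N(L-2D)$ further independent steps.

Let $I\subseteq[N]$ be the set of blocks whose $t$ outputs lie entirely inside their windows. Thus $k\in I$ whenever $\pi_i(D)\ge\xi_i$ and $\pi_i(L-D)\le\xi_i+\ell_i$ for all $i$ in copy $k$. Since $W=o(D)$, Claim~\ref{cl:drift} gives $\Pr\{k\notin I\}\le1/L$. By~\eqref{eq:split}, we can write $\widehat X=\widehat X_1\cdots\widehat X_{N+1}$ with
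\[
d(\widehat X,X)\ge\sum_{k=1}^N d(\widehat X_k,X^{(k)}).
\]
The \emph{advice} consists of the set $I$, the endpoints within $Z^{(k)}$ of the outputs of every block $k\in I$, and the $N$ cut points of $\widehat X$. The number of its possible values is at most
\[
2^N(BL+1)^{2tN}\binom{2Bn+N}{N}\le\exp(CN\ln L).
\]

Fix one possible value $\mathfrak a$, with set $I_{\mathfrak a}$. Condition on $Z^{(k)}$ for $k\in I_{\mathfrak a}$, on the whole of copy $k$ for $k\notin I_{\mathfrak a}$, and on the appended steps. We do not condition on $\mathfrak a$ being the true advice. From the conditioned data, assemble $t$ outputs as $\mathfrak a$ prescribes, run the decoder, and cut its answer as $\mathfrak a$ prescribes. This defines words $\widehat X^{\mathfrak a}_k$, which we take to be empty if the instructions cannot be carried out. These words are fixed under the conditioning, and they equal the $\widehat X_k$ when $\mathfrak a$ is the true advice.

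Let $\psi(z)=\min_x\E[d(x,T^*)\mid Z=z]$, which is $O(L)$. The sum $\sum_{k\in I_{\mathfrak a}}d(\widehat X_k^{\mathfrak a},T^{*(k)})$ has conditional mean at least $\sum_{k\in I_{\mathfrak a}}\psi(Z^{(k)})$. It is a function of at most $NH=O(NL^{3/5})$ conditionally independent pieces, each of which can change it by $O(L^{2/5})$. By McDiarmid's inequality, it falls $NL^{3/4}$ below its mean with probability at most $\exp(-cNL^{1/10})$. A union bound over $\mathfrak a$ only changes the constant $c$.

Hence, except with probability $\exp(-cNL^{1/10})$, this deviation does not occur for the true advice. The triangle inequality then gives
\begin{equation}\label{eq:pathwise}
d(\widehat X,X)\ge\sum_{k=1}^N\Gamma_k-NL^{3/4},\qquad
\Gamma_k\triangleq\mathbb{I}\{k\in I\}\,\psi(Z^{(k)})-d(X^{(k)},T^{*(k)}).
\end{equation}
The $\Gamma_k$ are independent and identically distributed, and $|\Gamma_k|=O(L)$. By the definition of $\rho_L$, we have $\E\,\psi(Z)\ge L\rho_L-\E\,d(T,T^*)$. Also, $X^{(k)}$ is within distance $2BD$ of the target of copy $k$. Therefore $\E\,\Gamma_k\ge L\rho_L-O(L^{7/10})$.

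The first bound follows by taking expectations in~\eqref{eq:pathwise}, as the exceptional event contributes only $O(NL)\exp(-cL^{1/10})$. The second follows from Hoeffding's inequality, by which $\sum_k\Gamma_k$ falls $NL^{3/4}$ below its mean with probability at most $\exp(-cN/\sqrt L)$.
\end{IEEEproof}

\section{The Linear-Time Decoder}\label{sec:decoder}

We first tabulate a rule for the window problem. Let $\mathcal W$ be the event that $\xi_i+\ell_i\le\pi_i(L)$ for all $i$. On $\mathcal W$, the windows are determined by $\xi$ and the first $L$ steps. By~\eqref{eq:drift1}, $\mathcal W$ fails with probability at most $C\exp(-cL^{1/3})$. For every tuple $z$ of words of lengths $\ell_1,\ldots,\ell_t$, let $\varphi_L(z)$ be a word $x$ of length at most $2BL$ that minimizes $\E[d(x,T)\,\mathbb{I}\{Z=z\}\,\mathbb{I}\{\mathcal W\}]$. Enumerating all offsets, lists of $L$ steps, and words $x$ produces this table in time $2^{O(L)}$, and
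\begin{equation}\label{eq:table}
\E\,d(\varphi_L(Z),T)\le L\rho_L+O(1).
\end{equation}

\begin{definition}\textbf{The window decoder.}
Let $s_0=\lfloor\mu_1L\rfloor$, and let $n_1$ be the largest multiple of $s_0$ that is at most $\mu_1n-n^{3/4}$. The \emph{anchors} are the levels $0,s_0,\ldots,n_1-s_0$. Let $s^*$ be the smallest of the numbers $s_0,2s_0,4s_0,\ldots$ that is at least $n_1$. The decoder $\cD_L$ works as follows, reading the symbol $0$ at any position beyond the end of an output.
\begin{enumerate}
\item Set $v_{s^*}(0)=0\in\mathbb{Z}^t$.
\item For $s=s^*/2,s^*/4,\ldots,s_0$ and for every multiple $u$ of $s$ with $0\le u<n_1$, compute an estimate $v_s(u)$ of $V_u$. Its first coordinate is $u$. Put $m_s=\lceil s^{1/10}\rceil$ and $u'=2s\lfloor u/(2s)\rfloor$. For $i\ge2$, the coordinate $v_{s,i}(u)$ maximizes $\Lambda_i^{m_s}(u,v)$ over the integers $v\ge0$ with
\[
|v-v_{2s,i}(u')-(u-u')\mu_i/\mu_1|\le s^{2/3}.
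\]
\item Draw $\xi$ uniformly from $\{0,\ldots,W-1\}^t$. For every anchor $u$, take from each $Y_i$ the $\ell_i$ symbols that follow position $v_{s_0,i}(u)+\xi_i$, and apply $\varphi_L$ to obtain a word $\widehat X_u$.
\item Return the concatenation of the words $\widehat X_u$ in order.
\end{enumerate}
\end{definition}

The random offset is much larger than the alignment error. Because of this, the table sees almost the input distribution for which it was built.

\begin{lemma}\label{lem:upper}
For large $L$ and $n\ge L^{3/2}$, it holds that $\perr(n,\cD_L)\le\rho_L+O(L^{-1/4})$. If $\ch$ has rational probabilities, then $\cD_L$ runs in time $O(n)+2^{O(L)}$.
\end{lemma}

\begin{IEEEproof}
At scale $s$ the decoder computes $O(n/s)$ estimates, each in time $O(s^{2/3}m_s^3)=O(s^{29/30})$. The total over all scales is $O(n\sum_ss^{-1/30})=O(n)$. Each of the $O(n/L)$ table lookups takes time $O(L)$. This gives the running time.

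For the distance, first let the decoder read the infinite outputs. Fix an anchor $u$, and put $u_s=s\lfloor u/s\rfloor$. Let $\mathcal G_u$ be the event that, at every scale $s_0\le s<s^*$, the event $\cE(u_s,\lceil2s^{2/3}/c_0\rceil,m_s)$ holds and
\[
\|V_{u_s}-V_{u_{2s}}-(u_s-u_{2s})\mu/\mu_1\|\le s^{0.6}.
\]
Here $u_s-u_{2s}\in\{0,s\}$. By Lemma~\ref{lem:align} and~\eqref{eq:drift2}, $\mathcal G_u$ fails with probability at most $\sum_sCs^{4/3}\exp(-cs^{1/100})=O(1/L)$.

On $\mathcal G_u$ we have $\|v_s(u_s)-V_{u_s}\|\le2Bm_s^3$ at every scale, by downward induction. Indeed, the estimate is exact at scale $s^*$. At scale $s$, the center of the search interval is within $2Bm_{2s}^3+s^{0.6}\le s^{2/3}$ of $V_{u_s,i}$. So the candidates include $V_{u_s,i}$ and lie within $2s^{2/3}$ of it, and the event $\cE$ applies. In particular, the error $\zeta=v_{s_0}(u)-V_u$ satisfies $\|\zeta\|=O(L^{3/10})$ on $\mathcal G_u$.

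The steps after the stopping time $\tau_u$ are independent samples from $\ch$. Hence the windows that start after $V_u+\xi$, together with $X(\tau_u,\tau_u+L]$, are distributed as $(Z,T)$. The decoder uses the windows that start after $V_u+\xi+\zeta$ instead. Given all the steps, $\zeta$ is fixed, and on $\mathcal G_u$ the distributions of $\xi+\zeta$ and $\xi$ differ in total variation by at most $t\|\zeta\|/W=O(L^{-1/3})$. The distance between a table entry and $X(\tau_u,\tau_u+L]$ is at most $3BL$, so~\eqref{eq:table} gives
\begin{equation}\label{eq:block}
\E\,d\bigl(\widehat X_u,X(\tau_u,\tau_u+L]\bigr)\le L\rho_L+O(L^{2/3}).
\end{equation}

We return to the finite outputs. On $\mathcal G_u$, the computation of $\widehat X_u$ reads no position of $Y_i$ beyond $V_{n_1,i}+O(n^{2/3})$, since $L\le n^{2/3}$. By Claim~\ref{cl:drift}, $\pi_i(n)-V_{n_1,i}\ge cn^{3/4}$ for all $i$, except with probability $O(1/n)$. So the finite and infinite outputs give the same $\widehat X_u$ except with probability $O(1/L)$, and~\eqref{eq:block} remains valid.

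By the last part of Claim~\ref{cl:drift}, replacing $X(\tau_u,\tau_u+L]$ by $X(\tau_u,\tau_{u+s_0}]$ costs $O(\sqrt L)$ in expectation. The latter words concatenate to $X(0,\tau_{n_1}]$, whose expected distance from $X$ is at most $B\,\E|\tau_{n_1}-n|=O(n^{3/4})$. There are at most $(n/L)(1+O(1/L))$ anchors. Summing over them gives
\[
\perr(n,\cD_L)\le\rho_L+O(L^{-1/3})+O(n^{-1/4})=\rho_L+O(L^{-1/4}).
\]
\end{IEEEproof}

\section{The Error Weight of the ML$^*$ Decoder}\label{sec:main}

We can now state the main result of the paper.

\begin{theorem}\label{th:main}
Let $\ch$ be a regular transmission system, for instance one of those in Examples~\ref{ex:ids}--\ref{ex:inner}. There is a constant $\Delta=\Delta(\ch)$ with the following properties.
\begin{enumerate}
\item For every $n\ge1$, $|\popt(n)-\Delta|\le Cn^{-1/4}$.
\item Suppose that $\ch$ has rational probabilities. Then there is a randomized decoder $\cD$ that runs in time $O(n)$ and satisfies
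\[
\perr(n,\cD)\le\popt(n)+O\bigl((\log n)^{-1/4}\bigr).
\]
For $0<\epsilon<1$ and $n\ge C\epsilon^{-6}$, the value $\popt(n)+\epsilon$ is achieved in time $O(n)+2^{O(\epsilon^{-4})}$. The constant $\Delta$ can be computed to within $\epsilon$ in time $2^{O(\epsilon^{-4})}$.
\item For every $n\ge1$, every $\epsilon>0$, and every decoder $\cD$,
\[
\Pr\{d(\cD(Y_1,\ldots,Y_t),X)\le(\Delta-\epsilon)n\}\le2\exp(-c\epsilon^6n).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In Lemma~\ref{lem:lower} we have $NL\ge n-L$. Hence, for every large $L$, Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\[
\rho_L-CL^{-1/4}\le\liminf_{n\to\infty}\popt(n)\le\limsup_{n\to\infty}\popt(n)\le\rho_L+CL^{-1/4}.
\]
So $\popt(n)$ has a limit $\Delta\le B$, and $|\rho_L-\Delta|\le CL^{-1/4}$. Lemma~\ref{lem:lower} with $n=L$ gives $\popt(L)\ge\rho_L-CL^{-1/4}$. Conversely, a decoder for $L$ steps can draw $\xi$ itself and apply $\varphi_L$ when $\mathcal W$ holds, so $\popt(L)\le\rho_L+O(1/L)$. This proves the first statement, after increasing $C$ to cover small $n$.

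For the second statement, apply Lemma~\ref{lem:upper} with $L=\lfloor c\ln n\rfloor$ for a small $c$, or with $L=\lceil C\epsilon^{-4}\rceil$. To approximate $\Delta$, compute $\popt(\lceil C\epsilon^{-4}\rceil)$ by enumeration.

For the third statement we may assume that $\epsilon\le\Delta$. Choose $L=\lceil C'\epsilon^{-4}\rceil$, with $C'$ so large that Lemma~\ref{lem:lower} applies and its quantity $\rho_L-CL^{-1/4}$ is at least $\Delta-\epsilon/2$. If $n\ge2BL/\epsilon$, then $NL(\Delta-\epsilon/2)\ge(\Delta-\epsilon)n$ and $N/\sqrt L\ge c\epsilon^6n$, so the lemma gives the bound. If $n<2BL/\epsilon$, then $\epsilon^6n=O(1)$, and the bound is trivial for a small enough $c$.
\end{IEEEproof}

By the first and third statements, the normalized distance of the ML$^*$ decoder has mean tending to $\Delta$ and a vanishing lower tail. Hence it converges to $\Delta$ in probability. The same is true for the linear-time decoder. For the channels of Example~\ref{ex:ids}, the additive guarantee is also a factor of $1+o(1)$, by the following claim, which is proved in Appendix~\ref{app:B}.

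\begin{claim}\label{cl:pos}
For the systems of Example~\ref{ex:ids}, $\Delta>0$.
\end{claim}

The next corollary shows that a linear amount of redundancy is needed to improve on $\Delta$. It applies in particular to Varshamov-Tenengolts codes~\cite{L66}, whose redundancy is logarithmic.

\begin{corollary}\label{cor:code}
Let a uniform codeword of a code $\cC\subseteq\Sigma_q^n$ of size $q^{n-r}$ be sent over the channels of Example~\ref{ex:ids}. Every decoder has expected normalized distance at least $\Delta-C((r+1)/n)^{1/6}$.
\end{corollary}

\begin{IEEEproof}
Under the code, any event is at most $q^r$ times as likely as under a uniform word. So the normalized distance is at most $\Delta-\epsilon$ with probability at most $\min\{1,2q^re^{-c\epsilon^6n}\}$. The integral of this bound over $\epsilon>0$ is $O(((r+1)/n)^{1/6})$.
\end{IEEEproof}

Next, we show that $\Delta$ cannot jump as the noise level changes.

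\begin{corollary}\label{cor:cont}
Let $\ch$ and $\ch'$ be regular with the same $q,t,B,\kappa,\gamma$, and let $\delta$ be the total variation distance between them. Then $|\Delta(\ch)-\Delta(\ch')|\le C\delta^{1/5}$.
\end{corollary}

\begin{IEEEproof}
The distributions of $n$ steps differ by at most $n\delta$, and the normalized distance is at most $3B$. So the two values of $\popt(n)$ differ by at most $3Bn\delta$. For $\delta>0$, apply Theorem~\ref{th:main} with $n=\lceil\delta^{-4/5}\rceil$.
\end{IEEEproof}

Finally, consider the \emph{$k$-deletion channel}, which deletes a uniformly random set of exactly $k$ positions. The case of one such channel with $k\le2$ is the subject of~\cite{SBGYY}. Let $\Delta_t(p)$ be the constant $\Delta$ for a uniform word and $t$ independent copies of $\mathsf{Del}(p)$.

\begin{corollary}\label{cor:kdel}
Fix $t$, and send a uniform word of $\Sigma_q^n$ over $t$ independent $k$-deletion channels, where $k/n\to p\in(0,1)$. The expected normalized distance of the ML$^*$ decoder tends to $\Delta_t(p)$. For every fixed $\epsilon>0$, a randomized linear-time decoder achieves $\Delta_t(p)+\epsilon$ for all large $n$.
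\end{corollary}

\begin{IEEEproof}
Fix rationals $0<p^-<p<p^+<1$. Given an output of the $k$-deletion channel, draw $k'\sim\mathrm{Bin}(n,p^+)$, and if $k'\ge k$ delete $k'-k$ more symbols uniformly at random. For every input, this simulates $\mathsf{Del}(p^+)$ up to total variation $o(1)$. In the same way, deleting random symbols from an output of $\mathsf{Del}(p^-)$ until $n-k$ remain simulates the $k$-deletion channel. So every limit point of the optimal expected normalized distance lies between $\Delta_t(p^-)$ and $\Delta_t(p^+)$. By Corollary~\ref{cor:cont}, both tend to $\Delta_t(p)$ as $p^\pm\to p$. For the decoder, choose $p^+$ close to $p$, perform the first simulation, and apply Theorem~\ref{th:main}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For every regular transmission system, we showed that the error weight of the ML$^*$ decoder has a limit and that this limit obeys a strong converse. For rational parameters, the limit is computable and is attained in linear time. In this asymptotic sense, the results address the questions of~\cite{SBGYY} on non-identical channels, more than two channels, mixed error types, and efficient decoding, provided that every channel can delete symbols. The window length required by our proofs is very large, so the decoder is not a practical one. The following problems remain open.
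\begin{enumerate}
\item Replace the table of size $2^{O(\epsilon^{-4})}$ by an algorithm that is polynomial in $1/\epsilon$ and $t$, or give evidence that none exists.
\item Determine the true rate of convergence of $\popt(n)$ and the true power of $\epsilon$ in the strong converse.
\item Treat channels without deletions and inner codes of constant composition, which are not covered by (R1) and (R2).
\item Extend the results to insertions of unbounded length and to finite-state encoders and channels.
\end{enumerate}

\appendices

\section{Proof of Claim~\ref{cl:drift}}\label{app:A}

The steps after a stopping time are independent samples from $\ch$, and the increments of each $\pi_i$ lie in $[0,B]$. So~\eqref{eq:drift1} is the maximal form of Hoeffding's inequality~\cite{Hoeffding}.

For~\eqref{eq:drift2} we may assume that $\lambda$ is large, since $\lambda^2/s\le\lambda$ and the bound is otherwise trivial. Apply~\eqref{eq:drift1} with $\tau=\tau_u$, with $j=\lceil2s/\mu_1\rceil$, and with deviation $c'\lambda$ for a small constant $c'$. On that event $\pi_1(\tau_u+j)\ge u+s$, so $k=\tau_{u+s}-\tau_u$ is at most $j$. Over these $k$ steps, $\pi_1$ increases by an amount within $B$ of $s$. Hence $|k\mu_1-s|\le c'\lambda+B$, and both bounds in~\eqref{eq:drift2} follow.

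Finally, Wald's identities give $\E k\le(s+B)/\mu_1$ and $\E(V_{u+s,1}-V_{u,1}-k\mu_1)^2\le B^2\,\E k$. Therefore $\E|k\mu_1-s|=O(\sqrt s)$. \hfill\IEEEQED

\section{Proof of Claim~\ref{cl:pos}}\label{app:B}

Let $p_*=\prod_ip_i>0$. Condition on all random choices of the channels and on all input symbols except those that are deleted in every channel. This fixes the outputs, and hence the word $\widehat X$ returned by a deterministic ML$^*$ decoder. The remaining symbols are independent and uniform, and with probability $1-o(1)$ there are at least $p_*n/2$ of them. In that case, no word has conditional probability more than $q^{-p_*n/2}$.

Let $0<\delta<1/4$. If some word of length $n$ is within distance $\delta n$ of $\widehat X$, then $|\widehat X|\le2n$. Each such word is specified by at most $\delta n$ deleted positions, at most $\delta n$ inserted positions, and the inserted symbols. So there are at most $\exp(C\delta\ln(1/\delta)n)$ such words. For a small fixed $\delta$, it follows that $\Pr\{d(\widehat X,X)\le\delta n\}\to0$, and thus $\Delta\ge\delta$. \hfill\IEEEQED

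\end{document}
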